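# The Exact Minimax Risk of Learning from Corrupted Labels and Unlabeled Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In weakly supervised classification, the learner sees each label only through a known random channel. Noisy labels, complementary labels and unlabeled datasets with known class proportions all take this form. For general channels, the known upper and lower bounds on the risk do not match, and most upper bounds require an invertible channel. We determine the minimax excess risk for every channel, including its leading constant. Over hypothesis classes of size $M$, the risk from $n$ examples is at most $\Psi(\log M/n)$, where $\Psi$ is the value of a finite-dimensional problem with a mutual information constraint. It is at least $(1-o(1))\Psi(\log M/n)$ when $\log M/\log n\to\infty$. The formula covers singular channels, known and unknown class priors, and the agnostic, margin and realizable settings. We derive explicit constants from it and nearly determine how many unlabeled datasets are needed to learn $K$ classes.

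## 1 Introduction

Clean labels are often unavailable. An annotator may flip them [2, 14] or name only a class to which an example does not belong [8]. The learner may also receive several unlabeled datasets and know only their class proportions [12, 17]. In each case, the label $Y$ is replaced by a weak label $S$ drawn from a known channel $T$. In the last case, $S$ is the index of the dataset.

To choose among such data sources, one needs to know what each is worth. Van Rooyen and Williamson [21] posed this problem for general channels. Their upper bound uses a left inverse of $T$, so it does not apply to singular channels. Their lower bound uses the largest total variation distance between two columns of $T$. That distance equals one as soon as two labels are perfectly distinguishable, however similar the others are, so the gap between the bounds can be arbitrarily large. This leaves a basic question.

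> *What is the minimax risk of learning a classifier through an arbitrary known label channel?*

We answer it for the worst hypothesis class of a given size. In the simplest setting, which is agnostic learning with an unknown prior, the answer is the curve
$$
\Psi(r)=\max\Big\{\mathbb P(U=Y)-\max_f\mathbb P(f(Z)=Y)\ :\ I(U;S\mid Z)\le r\Big\},
$$
where the maximum is over joint laws of $(Z,U,Y)$. Our contributions are the following.

- We give an algorithm whose expected excess risk, for every channel, every $n$ and every class of size $M$, is at most
$$\Psi(\log M/n)$$
up to an arbitrarily small tolerance. The bound has no additional constant or lower-order term.

- We prove a *matching lower bound*. For a fixed number of labels, the ratio of the two bounds tends to one when $\log M/\log n\to\infty$, uniformly over channels.

- We obtain *explicit constants*. The minimax risk is asymptotic to $\Gamma\log M/n$ in the realizable case and to $\sqrt{2\kappa\log M/n}$ in the agnostic case, with formulas for $\Gamma$ and $\kappa$ in terms of $T$. We also find the constant under Massart noise.

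- We characterize *which channels allow learning*. For $K$ classes, $K$ unlabeled datasets are necessary in the agnostic case and two suffice in the realizable case. Under a margin $\gamma$, the number is $\gamma^{-2}\log K$ up to a factor $O(\log(1/\gamma))$.

**Table 1.** Results for general channels.

| Work | Channels | Setting | Ratio of upper to lower bound |
|---|---|---|---|
| van Rooyen and Williamson [21] | rank $K$ | agnostic | unbounded over channels |
| Wu, Grama and Szpankowski [22] | all | realizable, online | $O(\log M)$ |
| This paper | all | agnostic, margin, realizable | $1+o(1)$ |

Our algorithm follows the exploration-by-optimization method of Lattimore and Szepesvári [10], with an added multiplier that accounts for a known prior. The main new step is to show that this method loses nothing. We turn any feasible point in the definition of $\Psi$ into a hypothesis class on which no learner can do better.

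**Notations.** We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex, and $e_k$ for its vertices. Logarithms are natural and $H_2$ is the binary entropy. The Hellinger distance is $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $d_H^2\le\mathrm{KL}$. We write $a\sim b$ when $a/b\to1$.

## 2 Most Related Work

**Corrupted labels.** Rates for binary labels are known up to constants or logarithms under random flips [2, 5] and under margin conditions [13]. Unbiased loss correction [14] was extended to all left-invertible channels in [21]. Wu et al. [22] study realizable online classification with general noise. They characterize the risk by a Hellinger separation, up to a factor logarithmic in $M$. For clean binary labels, the constants $\frac12\log_2M$ and $\sqrt{(n/2)\log M}$ for cumulative loss are classical [3, 6], and our formula agrees with both.

**Unlabeled mixtures.** Lu et al. [12] show that two unlabeled datasets suffice for binary classification. Scott and Zhang [17] combine many datasets by pairing them. The multiclass methods of [20, 25] assume a proportion matrix of rank $K$, and hence at least $K$ datasets. The model in which the *realized* label proportions of small bags are revealed [11] is different, and we do not treat it.

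**Information-theoretic methods.** Regret is bounded through information gain in [6, 16, 24]. Its duality with exponential weights is developed in [4, 9, 10], where the general lower bounds do not recover the $\log M$ factor of the upper bounds. Our lower bound uses random coding, in the spirit of soft covering [23] and all-or-nothing phenomena [15].

## 3 Problem Formulation

**Weak labels.** Let $(X,Y)\sim P$ with $Y\in[K]$ and $K\ge2$, and let $\eta(x)\in\Delta_K$ be the law of $Y$ given $X=x$. The weak label $S\in[m]$ satisfies $\mathbb P(S=s\mid X,Y=y)=T_{sy}$, where $T$ is known and has no zero row. Thus $S$ has law $T\eta(x)$ given $X=x$. The learner observes $n$ independent copies of $(X,S)$.

The law $P_Y$ of $Y$ lies in a known set $\Pi$. Either $\Pi=\Delta_K$, or $\Pi=\{\pi\}$ for some $\pi$ with full support. The risk of a possibly randomized classifier $f$ is
$$R(f)=\mathbb E\big[w_Y\mathbf 1\{f(X)\ne Y\}\big],$$
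where $w\in(0,\rho]^K$ is known and $\rho\ge1$. The usual error rate corresponds to $w=\mathbf 1$.

**Unlabeled mixtures.** Suppose that each example comes from dataset $s$ with probability $\lambda_s$, that this dataset has class proportions $\theta_s\in\Delta_K$, and that the class-conditional laws of $X$ are shared. This is the model above with $\pi=\sum_s\lambda_s\theta_s$, $\Pi=\{\pi\}$ and $T_{sy}=\lambda_s\theta_{sy}/\pi_y$. A different test prior $\pi'$ corresponds to $w_y=\pi'_y/\pi_y$.

**Noise models.** A noise model is a family of polytopes $\mathcal K_1,\dots,\mathcal K_K\subseteq\Delta_K$. The *agnostic* model has $\mathcal K_k=\Delta_K$. The model with *margin* $\gamma\in[0,1]$ has
$$\mathcal K_k=\{\eta:\ w_k\eta_k-w_l\eta_l\ge\gamma\langle w,\eta\rangle\ \text{ for all }l\neq k\}.$$

**Assumption 3.1.** We have $P_Y\in\Pi$, and $h^\star\in\mathcal H$ satisfies $\eta(X)\in\mathcal K_{h^\star(X)}$ almost surely.

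In the agnostic model, $h^\star$ is any member of $\mathcal H$. Margin $0$ says that $h^\star$ is Bayes optimal. Margin $1$ is the *realizable* case $Y=h^\star(X)$.

**Learning goal.** We study
$$
\mathfrak M_n(M)=\sup_{|\mathcal H|\le M}\ \inf_{\hat f}\ \sup_{(P,h^\star)}\ \big\{\mathbb E R(\hat f)-R(h^\star)\big\}.
$$
The outer supremum is over classes on arbitrary domains, and the inner one is over pairs satisfying Assumption 3.1. The learner may be randomized and need not output a member of $\mathcal H$.

## 4 Warmup: The Advantage Curve

Think of $Z$ as everything the learner knows about a test point, and of $U$ as the prediction of $h^\star$. The learner suffers when $U$ is more accurate than every function of $Z$. It makes progress when $S$ carries information about $U$. The following curve records the worst trade-off between these two quantities.

**Definition 4.1.** Let $(Z,U,Y)$ be finite-valued with $U\in[K]$, and draw $S$ from $Y$ through $T$. The triple is *admissible* if the law of $Y$ lies in $\Pi$ and the law of $Y$ given $(Z,U)$ lies in $\mathcal K_U$ almost surely. Its *advantage* is
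$$G=\mathbb E\big[w_Y\mathbf 1\{U=Y\}\big]-\max_f\mathbb E\big[w_Y\mathbf 1\{f(Z)=Y\}\big].$$
We let $\Psi(r)$ be the largest advantage of an admissible triple with $I(U;S\mid Z)\le r$.

**Lemma 4.2.** The maximum is attained with $Z$ taking at most $K+2$ values. The function $\Psi$ is nondecreasing, concave and continuous on $[0,\infty)$. It satisfies $\Psi(r)\ge c\min\{r,1\}$, where $c>0$ depends only on $(\Pi,w)$. The agnostic model and the margin-$0$ model have the same curve.

The proofs of this lemma and the next two are in Appendix D.

## 5 Exponential Weights with Optimized Updates

Fix $r>0$ and a tolerance $\epsilon>0$. The algorithm is built from two dual objects. The first assigns prices to information and to prior mass. For a joint law $a$ of $(U,Y)$, let $p(a)$ be the law of $Y$, let $I(a)=I(U;S)$, and let
$$G(a)=\sum_kw_ka(k,k)-\max_yw_yp_y(a).$$
Let $\mathcal A$ be the polytope of joint laws in which each row $a(k,\cdot)$ is a nonnegative multiple of a point of $\mathcal K_k$.

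**Lemma 5.1 (Prices).** There are $u\in\mathbb R^K$ and $b\ge0$ such that
$$G(a)\le\langle u,p(a)\rangle+bI(a)\quad\text{for all }a\in\mathcal A,\qquad \max_{p\in\Pi}\langle u,p\rangle+br\le\Psi(r)+\epsilon .$$

The second object converts a weighted vote $\nu$ of the hypotheses into a prediction and an update.

**Lemma 5.2 (One-Step Rule).** For every $\nu\in\Delta_K$ there are $q^\nu\in\Delta_K$ and strictly positive distributions $g^\nu(\cdot\mid s)\in\Delta_K$, $s\in[m]$, with the following property. For all $k$ with $\nu_k>0$ and all $\eta\in\mathcal K_k$,
$$
w_k\eta_k-\sum_yq^\nu_yw_y\eta_y\le\langle u,\eta\rangle+b\sum_s(T\eta)_s\log\frac{g^\nu(k\mid s)}{\nu_k}+\epsilon. \tag{1}
$$

**Algorithm 1.** Set $r=\log M/n$ and $W_1(h)=1/|\mathcal H|$ for all $h\in\mathcal H$. For $t=1,\dots,n$:

1. Let $\nu_t(x)\in\Delta_K$ be the law of $h(x)$ when $h$ is drawn proportionally to $W_t$.
2. Let $f_t$ be the classifier that labels $x$ by a draw from $q^{\nu_t(x)}$.
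3. With $\nu=\nu_t(X_t)$, set $W_{t+1}(h)=W_t(h)\,g^\nu(h(X_t)\mid S_t)/\nu_{h(X_t)}$.

Output $\hat f=f_\tau$, where $\tau$ is uniform on $[n]$.

**Remark 5.3.** The algorithm never inverts $T$ and never estimates the risk of a hypothesis, which may be unidentifiable when $T$ is singular. It does enumerate $\mathcal H$, and we make no claim of computational efficiency.

**Theorem 5.4.** Under Assumption 3.1, for all $n\ge1$, $M\ge2$ and $|\mathcal H|\le M$, Algorithm 1 satisfies $\mathbb ER(\hat f)-R(h^\star)\le\Psi(\log M/n)+2\epsilon$. Consequently,
$$\mathfrak M_n(M)\le\Psi(\log M/n).$$
The same risk bound is attainable for every countable class that induces at most $M$ labelings on any $n$ points.

A class of Natarajan dimension $N$ induces at most $(nK^2)^N$ labelings [18, Lemma 29.4]. Its minimax risk is therefore at most $\Psi(N\log(nK^2)/n)$.

## 6 Information-Theoretic Lower Bound

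We now show that Theorem 5.4 cannot be improved by any constant factor.

**Theorem 6.1.** Let $\delta\in(0,1/4]$ and suppose that $\log M\ge4\delta^{-3}\big(2+\log(nK\rho/\delta)\big)$. For every channel, prior set and noise model of Section 3,
$$\mathfrak M_n(M)\ge(1-4\delta)\,\Psi(\log M/n)-n^{-16}.$$

**Corollary 6.2.** Fix $K$, $\Pi$ and $w$. If $n\to\infty$ and $\log M/\log n\to\infty$, then
$$\mathfrak M_n(M)\sim\Psi(\log M/n),$$
uniformly over channels and noise models.

The channel may depend on $n$, so the corollary also covers nearly singular channels. With Lemma 4.2, it shows that agnostic learning is asymptotically no harder than learning a class that contains the Bayes classifier.

**Challenges in constructing hard instances.** The usual hypercube construction places an independent binary test at each of about $\log M$ points. This loses constant factors in two ways. First, the learner gradually improves at each point as that point is observed. Second, the hardest ambiguity may involve many labels at once. For complementary labels it involves all $K$.

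We instead let the feature vector list the predictions of $M$ conditionally independent copies of $U$, only one of which is linked to $Y$. While the total information is below $\log M$, the posterior stays spread over many copies. Their predictions then average out at a fresh test point, so the learner can do essentially no better than a function of $Z$. The details are in Appendix B.

## 7 Explicit Constants and Minimal Supervision

In this section $w=\mathbf 1$. For $A\subseteq[K]$, let $I_A$ be $I(Y;S)$ when $Y$ is uniform on $A$. For $p$ in the interior of $\Delta_K$ and $T$ of rank $K$, define
$$
\Sigma(p)=T^\top\operatorname{diag}(Tp)^{-1}T,\qquad V(p,\nu)=\sum_k\nu_k\,(e_k-\nu)^\top\Sigma(p)^{-1}(e_k-\nu).
$$

**Corollary 7.1.** Fix $T$ and let $\Pi=\Delta_K$. Suppose that $M\to\infty$ and $\log M/n\to0$.

(a) In the realizable model, if the columns of $T$ are distinct, then
$$\mathfrak M_n(M)\sim\Gamma\,\frac{\log M}n,\qquad \Gamma=\max_{|A|\ge2}\frac{1-1/|A|}{I_A}.$$

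(b) In the agnostic model, if $T$ has rank $K$, then
$$\mathfrak M_n(M)\sim\sqrt{\frac{2\kappa\log M}{n}},\qquad\kappa=\sup\Big\{V(p,\nu):\operatorname{supp}\nu\subseteq\arg\max_y p_y\Big\}.$$

(c) For binary labels with margin $\gamma>0$ that are flipped with probability $\beta\in[0,1/2)$,
$$\mathfrak M_n(M)\sim\frac{\gamma}{2\phi(\gamma)}\cdot\frac{\log M}{n},\qquad \phi(x)=\log2-H_2\Big(\frac{1+(1-2\beta)x}2\Big).$$

This corollary does not require $\log M/\log n\to\infty$. Table 2 evaluates the constants. Its last row concerns two classes with a uniform pooled prior, and it also holds when that prior is known.

**Table 2.** Exact constants.

| Supervision | $\Gamma$ | $\kappa$ |
|---|---|---|
| Clean labels, any $K$ | $\frac1{2\log2}$ | $\frac14$ |
| Binary flips at rate $\beta$ | $\frac1{2(\log2-H_2(\beta))}$ | $\frac1{4(1-2\beta)^2}$ |
| Uniform complementary labels | $\frac{K-1}{K\log(K/(K-1))}$ | $\frac{(K-1)^3}{K^2}$ |
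| Balanced binary mixtures | $\frac1{2(\log2-\mathbb EH_2(\theta_{S1}))}$ | $\frac1{16\operatorname{Var}(\theta_{S1})}$ |

Call a channel *sufficient* if $\Psi(0)=0$. By Theorems 5.4 and 6.1, this holds exactly when $\mathfrak M_n(M)\to0$ along every sequence with $\log M=o(n)$. Let $m^\star$ be the least number of outputs of a sufficient channel. For mixtures, $m^\star$ is the least number of unlabeled datasets.

**Corollary 7.2.** For either choice of $\Pi$, the following hold.

(a) In the agnostic and margin-$0$ models, $T$ is sufficient if and only if it has rank $K$. Hence $m^\star=K$.

(b) With margin $\gamma>0$, $T$ is sufficient if and only if the sets $T\mathcal K_k$ are pairwise disjoint. In that case $\mathfrak M_n(M)\le4\log M/(nd_{\min}^2)$, where $d_{\min}$ is the least Hellinger distance between two of these sets. In particular, $m^\star=2$ in the realizable model.

(c) There are universal constants $c,C>0$ such that, for $K^{-1/2}\le\gamma\le1/20$,
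$$\frac{c\log K}{\gamma^2\log(1/\gamma)}\le m^\star\le\frac{C\log K}{\gamma^2}.$$

## 8 Conclusions

We showed that one curve gives the minimax risk of learning through any known label channel, with the exact leading constant. It also shows that the common rank condition is necessary without a margin, and can be greatly relaxed with one.

The characterization concerns the hardest class of a given large size, and a particular class may be easier. For classes of large Natarajan dimension, our bounds leave a factor of order $\log(nK)$ in the argument of $\Psi$. Closing that gap and treating unknown channels are natural next questions.

## A Proof of Theorem 5.4

The votes take finitely many values, so the choice of $(q^\nu,g^\nu)$ raises no issue of measurability or integrability.

**Step 1: bounding the weight of $h^\star$.** All weights remain positive. In round $t$, their sum is multiplied by $\sum_{k:\nu_k>0}g^\nu(k\mid S_t)\le1$. Hence $W_{n+1}(h^\star)\le1$, and
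$$\sum_{t=1}^n\log\frac{W_{t+1}(h^\star)}{W_t(h^\star)}\le\log M. \tag{2}$$

**Step 2: bounding the risk.** Condition on the first $t-1$ examples. Apply (1) with $k=h^\star(X_t)$, $\eta=\eta(X_t)$ and $\nu=\nu_t(X_t)$. This is allowed because $W_t(h^\star)>0$ implies $\nu_k>0$. The left side of (1) has conditional mean $R(f_t)-R(h^\star)$, and $S_t$ has law $T\eta(X_t)$ given $X_t$. Therefore
$$\mathbb ER(f_t)-R(h^\star)\le\langle u,P_Y\rangle+b\,\mathbb E\log\frac{W_{t+1}(h^\star)}{W_t(h^\star)}+\epsilon .$$
Averaging over $t$ and using (2) and Lemma 5.1 gives the bound $\Psi(r)+2\epsilon$.

**Step 3: infinite classes.** We use a transductive construction, as in [3, 7]. Run the algorithm on the set of vectors $\{(h(X_1),\dots,h(X_n)):h\in\mathcal H\}$, which has at most $M$ elements. The vote in round $t$ is then a function of $(X_1,\dots,X_n,S_1,\dots,S_{t-1})$. Define $\nu_t(x)$ by substituting $x$ for $X_t$ in this function. It gives positive mass to $h^\star(x)$.

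Step 1 is unchanged. In Step 2, condition instead on $(X_i)_{i\ne t}$ and $(S_i)_{i<t}$, which are jointly independent of $(X_t,S_t)$. ∎

## B Proof of the Information-Theoretic Lower Bound

### B.1 Construction of Hard Instances

Fix a triple $(Z,U,Y)$ that is admissible for margin $\gamma$. For the agnostic model, take $\gamma=0$. Let $G\ge0$ be its advantage and let $I=I(U;S\mid Z)$.

Write $\nu_z$ for the law of $U$ given $Z=z$, and $\eta_{z,k}$ for the law of $Y$ given $(Z,U)=(z,k)$. Set
$$p_z=\sum_k\nu_z(k)\eta_{z,k},\qquad \sigma_z^2=\sum_k\nu_z(k)\|\eta_{z,k}-p_z\|_2^2\le1,\qquad\sigma=\mathbb E\sigma_Z .$$

Let $X=(Z,U_1,\dots,U_M)$, where the $U_j$ are independent with law $\nu_Z$ given $Z$. The class consists of the maps $h_j(X)=U_j$. Under $P_j$, the label has law $\eta_{Z,U_j}$ given $X$. The construction has three properties:

- The law of $X$ does not depend on $j$.
- Under $P_j$, the triple $(Z,U_j,Y)$ has the law of $(Z,U,Y)$.
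- The pair $(P_j,h_j)$ satisfies Assumption 3.1, and $h_j$ is Bayes optimal under $P_j$.

### B.2 Proof of Theorem 6.1

We first prove a bound for an arbitrary triple of this kind.

**Lemma B.1.** Let $\delta\in(0,1)$, $L>0$ and $M\ge2$. If $nI\le(1-\delta)\log M$, then
$$
\mathfrak M_n(M)\ge(1-\zeta)\,G-\frac{\rho\,\sigma}{\sqrt\delta\,M^{\delta/4}},\qquad
\zeta=\delta+n\,\mathbb P\big(\nu_Z(U)<e^{-L}\big)+\frac{4(L+2)}{\delta^2\log M}.
$$

*Proof.* Draw $j^\star$ uniformly from $[M]$ and generate the sample from $P_{j^\star}$. It suffices to bound the average excess risk of any learner.

**Step 1: the posterior is spread out.** Let $P_0$ be the law of $(X,S)$ under which $X$ is as above and $S$ has law $Tp_Z$ given $X$. Since $Tp_z\ge\nu_z(k)T\eta_{z,k}$ coordinatewise, the law of $(X,S)$ under $P_j$ is absolutely continuous with respect to $P_0$. Its density is
$$\ell_j=\frac{(T\eta_{Z,U_j})_S}{(Tp_Z)_S}.$$
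Let $\Lambda_j$ be the product of these densities over the sample, and let $\bar\Lambda=M^{-1}\sum_j\Lambda_j$. The posterior probability of $j$ is $\omega_j=\Lambda_j/(M\bar\Lambda)$. The sample has density $\bar\Lambda$ with respect to $P_0^n$, so
$$\mathbb P(\bar\Lambda<\delta)=\mathbb E_0\big[\bar\Lambda\mathbf 1\{\bar\Lambda<\delta\}\big]\le\delta. \tag{3}$$

The variable $\log\Lambda_{j^\star}$ is a sum of $n$ independent copies of
$$\iota=\log\frac{\mathbb P(S\mid Z,U)}{\mathbb P(S\mid Z)}\le\log\frac1{\nu_Z(U)},\qquad\text{where }\ \mathbb E\iota=I.$$
The truncation $\min\{\iota,L\}$ has mean at most $I$. By Lemma E.3, its second moment satisfies
$$\mathbb E\min\{\iota,L\}^2=\mathbb E_0\big[\ell_1\min\{\log\ell_1,L\}^2\big]\le(L+2)\,\mathbb E_0[\ell_1\log\ell_1-\ell_1+1]=(L+2)I.$$
A union bound for the truncation and Chebyshev's inequality give
$$\mathbb P\big(\log\Lambda_{j^\star}>(1-\delta/2)\log M\big)\le n\,\mathbb P\big(\nu_Z(U)<e^{-L}\big)+\frac{4(L+2)}{\delta^2\log M}. \tag{4}$$

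Let $\bar\omega=M^{-\delta/2}/\delta$. Define $\mathcal J=\{j:\omega_j\le\bar\omega\}$ and $\omega(\mathcal J)=\sum_{j\in\mathcal J}\omega_j$, both functions of the sample. Outside the events in (3) and (4), we have $j^\star\in\mathcal J$. Thus
$$\mathbb E\,\omega(\mathcal J)=\mathbb P(j^\star\in\mathcal J)\ge1-\zeta. \tag{5}$$

**Step 2: a spread posterior does not help at a fresh point.** Fix the sample and the learner's output $f$. Let $X=(Z,U_1,\dots,U_M)$ now denote an independent test point, and put
$$\xi=\sum_{j\in\mathcal J}\omega_j\,(\eta_{Z,U_j}-p_Z).$$
Given $Z$, the summands are independent and centered. Hence
$$\mathbb E\big[\|\xi\|_2^2\mid Z\big]=\sigma_Z^2\sum_{j\in\mathcal J}\omega_j^2\le\bar\omega\sigma_Z^2,\qquad\text{so}\qquad\mathbb E\|\xi\|_2\le\sigma\sqrt{\bar\omega}.$$

Let $R_j$ be the risk under $P_j$. Every $h_j$ is Bayes optimal, so the terms with $j\notin\mathcal J$ in the following sum are nonnegative and may be dropped:
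$$
\begin{aligned}
\sum_j\omega_j\big(R_j(f)-R_j(h_j)\big)
&\ge\omega(\mathcal J)\,\mathbb E\big[w_Y\mathbf 1\{U=Y\}\big]-\mathbb E\max_yw_y\big(\omega(\mathcal J)\,p_Z(y)+\xi_y\big)\\
&\ge\omega(\mathcal J)\,G-\rho\,\sigma\sqrt{\bar\omega}.
\end{aligned}
$$
The left side is the posterior excess risk. Taking expectations and using (5) proves the lemma. ∎

*Proof of Theorem 6.1.* By Lemma 4.2, we may choose the triple to attain $\Psi((1-\delta)\log M/n)$. Concavity and $\Psi(0)\ge0$ give $G\ge(1-\delta)\Psi(\log M/n)$.

Take $L=\log(nK\rho/\delta)$. Since $\mathbb P(\nu_Z(U)<e^{-L})\le Ke^{-L}$, the assumption on $M$ gives $\zeta\le3\delta$. It also gives $(\delta/4)\log M\ge L/\delta^2\ge16L$. The last term in Lemma B.1 is therefore at most $\rho\delta^{-1/2}e^{-16L}\le n^{-16}$. Finally, $(1-3\delta)(1-\delta)\ge1-4\delta$. ∎

*Proof of Corollary 6.2.* For each fixed $\delta$, the condition of Theorem 6.1 eventually holds. By Lemma 4.2, we eventually have $\Psi(\log M/n)\ge c/n$, so the additive term is negligible. Neither fact depends on the channel or the noise model. Theorem 5.4 gives the other direction. ∎

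## C Proof of the Results in Section 7

Throughout this appendix, we describe $a\in\mathcal A$ by the law $\nu$ of $U$ and the laws $\eta^k$ of $Y$ given $U=k$. Then
$$p=\sum_k\nu_k\eta^k,\qquad I(a)=\sum_k\nu_k\,\mathrm{KL}(T\eta^k\,\|\,Tp).$$
An affine bound on $G(a)$ in terms of $I(a)$ extends to $\Psi$ by averaging over $Z$.

### C.1 Proof of Corollary 7.1

Let $r=\log M/n$. The upper bounds will follow from Theorem 5.4. For the lower bounds, fix $\delta\in(0,1)$ and consider triples with $I\le(1-\delta)r$, with $\nu_Z(U)$ bounded below by a positive constant, and with $\sigma=O(G)$. Lemma B.1 with a constant $L$ then gives
$$\mathfrak M_n(M)\ge(1-\delta-o(1))\,G\qquad\text{as }M\to\infty. \tag{6}$$
In each part we apply (6) and then let $\delta\to0$.

**Part (a).** Here $U=Y$, so $G(a)=1-\max_k\nu_k$. Write $\nu=\sum_i\mu_i\operatorname{Unif}(A_i)$ as a convex combination over nested sets $A_i$. Then $G(a)=\sum_i\mu_i(1-1/|A_i|)$. Mutual information is concave in the input law, so $I(a)\ge\sum_i\mu_iI_{A_i}$. Hence $\Psi(r)\le\Gamma r$.

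Conversely, let $U=Y$ be uniform on a maximizing set $A$. Let $Z$ be a copy of $U$ that is erased with probability $\mu=(1-\delta)r/I_A$. Then $I=(1-\delta)r$ and $G=(1-\delta)\Gamma r$. Also $\nu_Z(U)\ge1/K$ and $\sigma\le\mu\le2G$, so (6) applies.

**Part (b), upper bound.** The constant $\kappa$ is positive, and it is finite because $\Sigma(p)\succeq T^\top T$. Fix $\epsilon\in(0,1)$. For $a\in\mathcal A$, set
$$p_\epsilon=(1-\epsilon)p+\epsilon\mathbf 1/K,\qquad\psi_k=\operatorname{diag}(Tp_\epsilon)^{-1}T\,\Sigma(p_\epsilon)^{-1}(e_k-\nu)\in\mathbb R^m .$$
Then $T^\top\psi_k=e_k-\nu$ and $\sum_k\nu_k\mathbb E_{Tp_\epsilon}\psi_k^2=V(p_\epsilon,\nu)$. By compactness, $\|\psi_k\|_\infty\le B$ for some $B$ depending only on $T$ and $\epsilon$.

Put $D=\max_yp_y-\langle\nu,p\rangle\ge0$. Since $\sum_k\nu_k(\eta^k-p)=0$,
$$G(a)+D=\sum_k\nu_k\langle e_k-\nu,\eta^k-p\rangle=\sum_k\nu_k\big(\mathbb E_{T\eta^k}\psi_k-\mathbb E_{Tp}\psi_k\big). \tag{7}$$
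For $\alpha>0$, the Donsker–Varadhan inequality gives
$$
\begin{aligned}
\alpha\,\mathbb E_{T\eta^k}\psi_k&\le\mathrm{KL}(T\eta^k\|Tp)+\log\mathbb E_{Tp}e^{\alpha\psi_k}\\
&\le\mathrm{KL}(T\eta^k\|Tp)+\alpha\,\mathbb E_{Tp}\psi_k+\tfrac12\alpha^2e^{\alpha B}\,\mathbb E_{Tp}\psi_k^2 .
\end{aligned}
$$
Combining this with (7) and $Tp\le Tp_\epsilon/(1-\epsilon)$, we obtain
$$G(a)\le\frac{I(a)}\alpha+\frac{\alpha e^{\alpha B}}{2(1-\epsilon)}V(p_\epsilon,\nu)-D.$$

The function $V(p_\epsilon,\nu)$ is continuous on $\Delta_K\times\Delta_K$, and it is at most $\kappa$ where $D=0$. By compactness, there is $D_0>0$ such that it is at most $\kappa+\epsilon$ where $D\le D_0$. Where $D>D_0$, the last two terms have a negative sum once $\alpha$ is small, uniformly in $a$. So for all small $\alpha$,
$$\Psi(r)\le\frac r\alpha+\frac{\alpha e^{\alpha B}(\kappa+\epsilon)}{2(1-\epsilon)}.$$
Take $\alpha=\sqrt{2r/\kappa}$, let $r\to0$, and then let $\epsilon\to0$. This gives $\Psi(r)\le(1+o(1))\sqrt{2\kappa r}$.

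**Part (b), lower bound.** Fix a pair $(p,\nu)$ as in the definition of $\kappa$, with $V=V(p,\nu)>0$. Let $Z$ be constant, and for $k\in\operatorname{supp}\nu$ let
$$\eta^k=p+t\,\Sigma(p)^{-1}(e_k-\nu).$$
Since $\Sigma(p)p=\mathbf 1$, the coordinates of the perturbation sum to $t\langle p,e_k-\nu\rangle=0$. For small $t>0$, the $\eta^k$ are therefore probability vectors with mean $p$. We have $G=tV$ by (7), $I=t^2V/2+O(t^3)$, and $\sigma=O(t)$. Choosing $t$ so that $I=(1-\delta)r$ gives $G\sim\sqrt{2(1-\delta)Vr}$.

Replace $U$ by the most likely label given $U$. The resulting triple is admissible for margin $0$. This step only relabels and merges values of $U$, so it does not decrease $G$ or $\nu_Z(U)$, and it does not increase $I$ or $\sigma$. Now apply (6) and let $V\to\kappa$.

**Part (c).** Write $\eta^k_k=(1+\gamma_k)/2$, where $\gamma_k\ge\gamma$. By symmetry, assume that $x=\nu_1\gamma_1-\nu_2\gamma_2\ge0$. Then
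$$G(a)=\nu_2\gamma_2,\qquad I(a)=\nu_1\phi(\gamma_1)+\nu_2\phi(\gamma_2)-\phi(x).$$
The function $\phi$ is convex with $\phi(0)=0$, so $\phi(x)/x$ is nondecreasing. Since $x\le\gamma_1$,
$$I(a)\ge G(a)\Big(\frac{\phi(\gamma_1)}{\gamma_1}+\frac{\phi(\gamma_2)}{\gamma_2}\Big)\ge\frac{2\phi(\gamma)}\gamma\,G(a).$$
Equality holds when $\nu$ is uniform and $\gamma_1=\gamma_2=\gamma$. For that law, let $Z$ be a copy of $U$ erased with probability $\mu=(1-\delta)r/\phi(\gamma)$. Then $G=\mu\gamma/2$, $\sigma\le\mu$ and $\nu_Z(U)\ge1/2$, so (6) applies. ∎

### C.2 Verification of Table 2

**Clean labels.** Here $I_A=\log|A|$, and $\Gamma$ is attained at $|A|=2$. Also $\Sigma(p)^{-1}=\operatorname{diag}(p)$. If $\nu$ is supported on $i$ maximizers of $p$, then
$$V=\max_yp_y\,(1-\|\nu\|_2^2)\le\tfrac1i\big(1-\tfrac1i\big)\le\tfrac14,$$
and the value $1/4$ is approached with $i=2$.

**Complementary labels.** For $|A|=i$, we have $I_A=\frac{i-1}{K-1}\log\frac i{i-1}$. Since $i\log\frac i{i-1}$ is decreasing, $\Gamma$ is attained at $i=K$. Also $T^{-1}(e_k-\nu)=-(K-1)(e_k-\nu)$, which gives
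$$V=(K-1)\big(1-\max_yp_y\big)\big(1-\|\nu\|_2^2\big).$$
This is largest when $p$ and $\nu$ are uniform.

**Two classes.** Only the uniform $p$ contributes to $\kappa$. There, $(1,-1)$ is an eigenvector of $\Sigma(p)$ with eigenvalue $8\operatorname{Var}(\theta_{S1})$, so $V=\nu_1\nu_2/(4\operatorname{Var}(\theta_{S1}))$. Moreover, $I_{\{1,2\}}=\log2-\mathbb EH_2(\theta_{S1})$. Random flips are the case $\theta_{S1}\in\{\beta,1-\beta\}$. For $K=2$, the triples used in the lower bounds have uniform $Y$, so the constants are unchanged when the uniform prior is known.

### C.3 Proof of Corollary 7.2

We have $\Psi(0)>0$ if and only if some $a\in\mathcal A$ has $I(a)=0$ and $G(a)>0$. Indeed, such an $a$ can be given a small positive probability, and the prior can be completed using values of $Z$ that reveal $U=Y$.

**Part (a).** By Lemma 4.2, it suffices to treat the agnostic model. If $T$ has rank $K$, then $I(a)=0$ forces $\eta^k=p$ on the support of $\nu$, so $G(a)\le0$. Otherwise, take $v\ne0$ with $Tv=0$. Its coordinates sum to zero. For small $t>0$, give equal probability to the two laws $\mathbf 1/K\pm tv$, and let $U$ be a largest coordinate of the chosen law. Then $I(a)=0$ and $G(a)>0$.

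**Part (b).** Suppose that $T\eta=T\eta'$ with $\eta\in\mathcal K_k$, $\eta'\in\mathcal K_l$ and $k\ne l$. Giving these laws equal probability yields $I(a)=0$ and $G(a)\ge\gamma/2$.

Suppose instead that the compact sets $T\mathcal K_k$ are disjoint, and take any $a\in\mathcal A$. At most one index $k_0$ satisfies $d_H(T\eta^{k_0},Tp)<d_{\min}/2$. If there is none, choose $k_0$ arbitrarily. Then $I(a)\ge(1-\nu_{k_0})d_{\min}^2/4$. Comparing $U$ with the constant prediction $k_0$ gives $G(a)\le1-\nu_{k_0}$. Hence $\Psi(r)\le4r/d_{\min}^2$.

In the realizable model, disjointness means that the columns of $T$ are distinct. Two outputs allow this and one does not.

**Part (c), upper bound.** Let $d$ be the least integer above $16\gamma^{-2}\log K$. By Hoeffding's inequality and a union bound, there are $c_1,\dots,c_K\in\{\pm1\}^d$ with $|\langle c_k,c_l\rangle|<\gamma d/2$ for $k\ne l$. Let $S=(i,c_Y(i))$ for a uniform index $i\in[d]$, so that $m=2d$.

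Suppose that $T\eta=T\eta'$, and put $v=\eta-\eta'$. Then $\sum_yv_yc_y=0$ and $\|v\|_1\le2$. Taking the inner product with $c_k$ gives $|v_k|<\gamma$ for every $k$. If $\eta\in\mathcal K_k$ and $\eta'\in\mathcal K_l$ with $k\ne l$, we would have $v_k-v_l\ge2\gamma$. So the sets $T\mathcal K_k$ are disjoint.

**Part (c), lower bound.** Let $T$ be sufficient, and take $v\in\ker T$ with $\|v\|_1=2$. Its positive and negative parts $v_+$ and $v_-$ are probability vectors. After a change of sign, assume that $v_k=\|v\|_\infty=:x$, and let $l$ minimize $v_l$. Consider
$$v_++\tfrac x2e_k+xe_l\qquad\text{and}\qquad v_-+\tfrac x2e_k+xe_l .$$
These vectors have the same image under $T$ and the same total mass, which is at most $5/2$. In the first, coordinate $k$ exceeds every other by at least $x/2$. In the second, coordinate $l$ does. After normalization, both have margin at least $x/5$, so part (b) forces $x<5\gamma$.

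Thus $\|v\|_\infty\le3\gamma\|v\|_1$ on $\ker T$. By $\ell_1$–$\ell_\infty$ duality, each $e_k$ is within $\ell_\infty$ distance $3\gamma$ of $(\ker T)^\perp$, the row space of $T$. The $K$ approximating vectors form a matrix of rank at most $m$. Lemma E.2 with $\epsilon=3\gamma$ completes the proof. ∎

## D Proof of Technical Lemmas

### D.1 Proof of Lemma 4.2

Conditioning on $Z$ identifies an admissible triple with a finite mixture of elements of $\mathcal A$ whose average prior lies in $\Pi$. Its advantage and information are the averages of $G(a)$ and $I(a)$. Let
$$\mathcal C=\operatorname{conv}\{(p(a),I(a),G(a)):a\in\mathcal A\}.$$
The three maps are continuous, so $\mathcal C$ is compact, and
$$\Psi(r)=\max\{G:(p,I,G)\in\mathcal C,\ p\in\Pi,\ I\le r\}. \tag{8}$$
The feasible set is nonempty because we can take $Z=U=Y$. The set $\mathcal C$ has dimension at most $K+1$, so Carathéodory's theorem bounds the number of values of $Z$. Monotonicity and concavity follow from (8). Concavity gives continuity on $(0,\infty)$, and compactness gives continuity at $0$.

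For the linear bound, fix $\pi\in\Pi$ with full support and let $U=Y\sim\pi$. With probability $\mu=2\min\{\pi_1,\pi_2\}\min\{r,1\}$, let $Z$ take a special value given which $Y$ is uniform on $\{1,2\}$. Otherwise let $Z=Y$. This triple is admissible because $e_k\in\mathcal K_k$. Its information is at most $\mu\log2\le r$, and its advantage is $\mu\min\{w_1,w_2\}/2$.

Finally, take a triple that is admissible in the agnostic model, and replace $U$ by $U'=\arg\max_yw_y\mathbb P(Y=y\mid Z,U)$. The advantage does not decrease. The information does not increase, by data processing. The law of $Y$ given $Z$ and $U'=k$ is an average of points of the convex margin-$0$ set $\mathcal K_k$, so the new triple is admissible for margin $0$. The reverse inequality between the two curves is immediate. ∎

### D.2 Proof of Lemma 5.1

By (8) and Lemma E.1,
$$
\begin{aligned}
\Psi(r)&=\max_{(p,I,G)\in\mathcal C,\ p'\in\Pi}\ \inf_{u\in\mathbb R^K,\ b\ge0}\big\{G+\langle u,p'-p\rangle+b(r-I)\big\}\\
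&=\inf_{u,\ b\ge0}\Big\{\max_{a\in\mathcal A}\big[G(a)-\langle u,p(a)\rangle-bI(a)\big]+\max_{p'\in\Pi}\langle u,p'\rangle+br\Big\}.
\end{aligned}
$$
Choose $(u,b)$ within $\epsilon$ of the infimum. Adding a constant to all coordinates of $u$ leaves the objective unchanged, so we may arrange that the first maximum is zero. Both claims follow. ∎

### D.3 Proof of Lemma 5.2

Let $\mathcal A_\nu$ be the nonempty compact convex set of $a\in\mathcal A$ whose rows vanish outside $\operatorname{supp}\nu$. For $q\in\Delta_K$ and a strictly positive kernel $g$, define
$$
F(a;q,g)=\sum_kw_ka(k,k)-\sum_yq_yw_yp_y(a)-\langle u,p(a)\rangle-b\,\mathbb E_a\log\frac{g(U\mid S)}{\nu_U}.
$$
This function is continuous, linear in $a$, and convex in $(q,g)$. The supremum of the last expectation over $g$ is approached as $g$ tends to the conditional law of $U$ given $S$. It equals $I(a)+\mathrm{KL}(a_U\|\nu)$, where $a_U$ is the law of $U$. Hence, by Lemma 5.1,
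$$\inf_{q,g}F(a;q,g)=G(a)-\langle u,p(a)\rangle-bI(a)-b\,\mathrm{KL}(a_U\|\nu)\le0 .$$
Lemma E.1 now gives one pair $(q,g)$ with $F(a;q,g)\le\epsilon$ for all $a\in\mathcal A_\nu$. Taking the law $a$ under which $U=k$ and $Y\sim\eta$ yields (1). ∎

## E Auxiliary Lemmas

**Lemma E.1 (Sion [19]).** Let $A$ and $B$ be nonempty convex subsets of Euclidean spaces, with $A$ compact. If $F:A\times B\to\mathbb R$ is continuous, concave in its first argument and convex in its second, then $\max_A\inf_BF=\inf_B\max_AF$.

**Lemma E.2 (Alon [1, Theorem 1.1]).** There is a universal constant $c>0$ with the following property. Let $B$ be a real $K\times K$ matrix with $|B_{kk}|\ge1/2$ for all $k$ and $|B_{kl}|\le\epsilon$ for $k\ne l$, where $1/(2\sqrt K)\le\epsilon<1/4$. Then $\operatorname{rank}B\ge c\log K/(\epsilon^2\log(1/\epsilon))$.

**Lemma E.3.** For $x\ge0$ and $L>0$, with both sides extended continuously to $x=0$,
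$$x\min\{\log x,L\}^2\le(L+2)(x\log x-x+1).$$

*Proof.* Write $x=e^t$. The claim becomes $\min\{t,L\}^2\le(L+2)(t-1+e^{-t})$.

For $t\le0$, it follows from $e^{-t}\ge1-t+t^2/2$.

For $t\ge0$, we have $(2+t)e^{-t}\ge2-t$, because the two sides agree at $0$ and the left side has derivative at least $-1$. This rearranges to $t^2\le(t+2)(t-1+e^{-t})$, which proves the claim for $0\le t\le L$.

For $t>L$, the left side of the claim is constant and the right side is increasing. ∎
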